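# Exact Error of Minimum Tracking for a Translated Function of Unknown Shape Under Arbitrary Bounded Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— An unknown function on $\mathbf R^d$ with Lipschitz gradient and quadratic growth, possibly non-convex, is translated by at most $A$ per step. At each step one value can be measured, at any point, with bounded noise. Noise and drift may be adversarial, but cannot foresee the algorithm's randomization. We construct one algorithm, depending only on $d$, that tracks the global minimum point with asymptotic error at most $(d-1)A$ in the $p$-th mean for every finite $p$. No algorithm has a smaller bound valid for all $p$, even for a known quadratic without noise. We also find the exact minimax mean-squared error for centered random drift, and show that unknown polynomial drift of known degree is tracked with vanishing error. The algorithm probes far from the minimum, and its transient is not estimated. For strongly convex functions with known constants, a larger bound, still independent of the noise level, is reached in polynomial time.**

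## I. INTRODUCTION

The procedures of Robbins and Monro [1] and of Kiefer and Wolfowitz [2] locate a fixed root or extremum from noisy measurements. Dupač [3] applied them to a moving target. Randomized perturbations [4], [5], [6] reduced the cost of an iteration to one or two measurements. They also made it possible to work with noise that has no useful statistical properties [4].

Granichin, Gurevich and Vakhitov [7] proved that such an algorithm tracks a drifting minimum with bounded mean-squared error under almost arbitrary noise. Their bound expresses a trade-off between noise and drift, and it grows with the noise level. They proposed three directions for further work: precise error bounds, moments of arbitrary order, and unknown polynomial drift in the spirit of [8].

The trade-off persists in later results for randomized differences [9] and for stochastic gradients [10]. It is unavoidable for dynamic regret [11], [12] and for noisy affine maps [13]. Conditioning is a second obstacle. In infinite dimension, with a changing shape, first-order methods have error at least of order $\sqrt\kappa A$, where $\kappa$ is the condition number [14]. For non-convex functions, recent derivative-free guarantees concern stationary points [15].

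We follow all three directions of [7] for a function that moves by translation, as it does in the examples of that paper. Its shape is unknown. In this model the trade-off disappears. Asymptotically, one noisy function value can be converted into one *exact linear measurement* of the global minimum point. The optimal error then depends only on the dimension and the drift. Noise, conditioning and local minima affect the transient and the size of the probes.

The conversion uses distant probes, whose benefit for stationary quadratics is known [16]. Far from the minimum the function is steep, so a small displacement outweighs the noise. The difficulty is to learn where the minimum lies relative to these distant slopes. Every measurement is blurred by the tracker's own error, which has an unknown law and may be correlated with the noise.

This is a regression with Berkson errors. Earlier identification results for unknown error laws use a parametric model [17] or an instrumental variable [18]. Our main lemma shows that quadratic growth and smoothness suffice, even when the bounded input and output errors are arbitrarily dependent. Analyticity of Laplace transforms was used for blind deconvolution in [19], under an independence assumption that is unavailable here.

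Section II states the problem and Section III describes the algorithm. Section IV contains the results and Section V gives examples. All proofs are in the Appendix.

## II. PROBLEM STATEMENT

Let $f(x,n)=g(x-\theta_n)$, where $g:\mathbf R^d\to\mathbf R$ is unknown and has its global minimum at $0$. At time $n=1,2,\dots$ the algorithm chooses any $x_n\in\mathbf R^d$ and observes

$$y_n=g(x_n-\theta_n)+v_n. \tag{1}$$

*The goal* is to estimate the minimum point $\theta_n$.

An algorithm may use independent random seeds $\Delta_0,\Delta_1,\dots$. The point $x_n$ is a measurable function of $\Delta_0,\dots,\Delta_n$ and $y_1,\dots,y_{n-1}$. The estimate $\hat\theta_n$ may also use $y_n$. As in [7], only the estimate is scored.

We write $D\theta_n=\theta_n-\theta_{n-1}$. The coordinates of $x$ are $x^{(i)}$, and $e_1,\dots,e_d$ is the standard basis.

## III. ALGORITHM

Time is divided into stages $[t_j,t_{j+1})$, with $t_1=1$. The numbers $t_j,\rho_j,R_j$ depend only on $d$ and $j$. They are fixed in the proof of Theorem 4.1.

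Using $\Delta_0$, draw $\nu_j$ uniformly from $\{0,\dots,j-1\}$. The *service instants* of stage $j$ are its instants of the form $t_j+\nu_j+jk$, $k\ge1$. Let $S$ be the set of all service instants. They are dealt in rotation to three jobs: rough trackers of odd index, rough trackers of even index, and learning.

*Rough tracking.* Tracker $j$ runs during stages $j$ and $j+1$. By repeated grid search it produces predictions $c_n$ intended to be within $\rho_j$ of $\theta_n$ (Lemma 1).

*Learning.* In stage $j$, once tracker $j$ has settled, we measure at random offsets from $c_n$. A model $\hat g_j$ is fitted to the empirical moments of these measurements (Lemma 3).

*Reading.* At an instant $n\notin S$ of stage $j+1$, choose a unit vector $u_n$. Let $b$ be the lexicographically first minimizer of $\hat g_j(x)-R_j\langle u_n,x\rangle$. With $c_n$ from tracker $j$, put

$$x_n=c_n+b,\qquad z_n=\langle u_n,c_n\rangle+\left[\frac{\hat g_j(b)-y_n}{R_j}\right]_{\rho_j}, \tag{2}$$

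where $[\cdot]_\rho$ denotes clipping to $[-\rho,\rho]$. In stage 1 put $x_n=0$ and $z_n=0$ for $n\notin S$.

*Estimation.* Using $\Delta_0$, draw $\nu_0$ uniformly from $\{1,\dots,d\}$. Take $u_n=e_i$ with $i\equiv n+\nu_0\pmod d$. Start from $\hat\theta_0=0$ and set

$$\hat\theta_n=\begin{cases}\hat\theta_{n-1}+u_n\big(z_n-\langle u_n,\hat\theta_{n-1}\rangle\big),& n\notin S,\\ \hat\theta_{n-1},& n\in S.\end{cases} \tag{3}$$

The *estimate of order $m$* instead extrapolates the last $m$ readings of each coordinate to time $n$ by a polynomial of degree less than $m$. For $m=1$ it coincides with (3).

## IV. STABILIZATION OF ESTIMATES

**Definition.** For $1\le p<\infty$ put

$$L_p=\limsup_{n\to\infty}\big(E\|\hat\theta_n-\theta_n\|^p\big)^{1/p},\qquad L_*=\sup_{p<\infty}L_p.$$

The criterion of [7] is $L_2$. We use the following conditions.

**(A)** $g(0)=0$ and $g(x)\ge\frac\mu2\|x\|^2$ for some $\mu>0$.

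**(B)** $\nabla g$ is Lipschitz with constant $M$.

**(C$_m$)** $\theta_0,\dots,\theta_{m-1}$ are non-random, and $\|D^m\theta_n\|\le A$ for $n\ge m$.

**(D)** $|v_n|\le\sigma$.

**(E)** For $n\ge1$, the seed $\Delta_n$ is independent of
$$\mathcal F_n=\sigma\{\Delta_0,\dots,\Delta_{n-1};\ \theta_k,v_k,\ k\le n\}.$$

Let $\mathcal G(\mu,M)$ be the class defined by (A) and (B), and put $\kappa=M/\mu$.

Three notes are in order. 1) Condition (A) permits many local minima. An unknown minimum value can be absorbed into the noise. 2) Under (E), noise and drift may depend on each other and on all earlier queries. 3) The model of [7] also permits random functions, more general changes of shape, and noise that is bounded only through its differences. Ours is narrower in those respects and wider in allowing non-convexity and higher-order drift.

**Theorem 4.1 (exact readings).** Let (A), (B), (C$_m$), (D), (E) hold for some $m,\mu,M,A,\sigma$, all unknown to the algorithm. *Then* $P\{n\in S\}\to0$. For any unit vectors $u_n$ chosen from the past data,

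$$\varepsilon_n:=\mathbf 1\{n\notin S\}\,|z_n-\langle u_n,\theta_n\rangle|\to0$$

almost surely and in the $p$-th mean for every $p<\infty$.

**Theorem 4.2 (upper bounds).** Assume the conditions of Theorem 4.1.

(i) If $m=1$, the estimates (3) satisfy $L_*\le(d-1)A$.

(ii) Suppose in addition that the drift is independent of $\Delta_0$, and that its increments are martingale differences with $E\|D\theta_n\|^2\le A_2$. Then $L_2^2\le(d-1)A_2/2$.

(iii) For any $m$, the estimate of order $m$ satisfies $L_*\le C_md^mA$, where $C_m$ depends only on $m$. If $\theta_n$ is a polynomial in $n$ of degree less than $m$, the error tends to zero almost surely and in every $p$-th mean.

**Theorem 4.3 (lower bounds).** Let $d\ge2$ and let $g(x)=\frac12\|x\|^2$ be known.

(i) For all $m$ and $A$ there is a random drift, independent of the seeds and satisfying (C$_m$), such that with $v_n\equiv0$ every algorithm has

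$$L_*\ge\binom{d+m-2}{m}A,\qquad L_2\ge\frac{A}{\sqrt3\,m!}\left(\frac{2(d-1)}3\right)^m.$$

(ii) For all $A_2,\epsilon>0$ there are a drift and a noise as in Theorem 4.2(ii), with $A$ and $\sigma$ depending on $d,A_2,\epsilon$, for which every algorithm has $L_2^2\ge(d-1)A_2/2-\epsilon$.

Thus, over all functions satisfying (A) and (B) and all drifts of speed at most $A$, the minimax value of $L_*$ is exactly

$$(d-1)A,$$

at every noise level. The minimax value of $L_2$ is within a factor $2.6$ of this. For centered drift with arbitrary finite bounds on the increments and the noise, the minimax value of $L_2^2$ is exactly $(d-1)A_2/2$. For each fixed $m$ and $d\ge2$, the order $d^mA$ is optimal.

The bound survives a sufficiently slow change of shape.

**Theorem 4.4 (slow deformation).** Given $d,\mu,M,A,\sigma,r_0,p$ and $\epsilon>0$, there are $\delta>0$ and an algorithm with the following property. Replace $g$ in (1) by non-random functions $g_n\in\mathcal G(\mu,M)$ such that
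$$\sup_{\|x\|\le1/\delta}|g_n(x)-g_{n-1}(x)|\le\delta.$$
Assume (C$_1$), (D), (E) and $\|\theta_0\|\le r_0$. *Then* $L_p\le(d-1)A+\epsilon$.

The learning times in these results come from a compactness argument. Independence of the noise level can also be obtained efficiently.

**Theorem 4.5 (polynomial transient).** Assume (A), (B), (C$_1$), (D), (E) with $A>0$ and $\|\theta_0\|\le r_0$. Let $g$ be $\mu$-strongly convex and let the constants be known. *Then* an algorithm with $O(d^2)$ memory and $O(d)$ operations per step achieves

$$\big(E\|\hat\theta_n-\theta_n\|^2\big)^{1/2}\le8\sqrt\kappa\,dA\qquad\text{for all }n\ge n_0,$$

where $n_0$ is polynomial in $d$, $\kappa$, $\sigma/(MA^2)$ and $r_0/A$.

## V. EXAMPLES

*A moving point.* In the example of [7], $g(x)=\frac12\|x\|^2$, $|v_n|\le1$, and the increments of $\theta_n$ are independent and uniform on the unit sphere. When this shape is known, no service instants are needed, and the method reduces to

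$$x_n=\hat\theta_{n-1}+Ru_n,\qquad \hat\theta_n=\hat\theta_{n-1}-u_n\frac{y_n-R^2/2}{R}.$$

The updated coordinate has error at most $(\frac12\|\theta_n-\hat\theta_{n-1}\|^2+1)/R$. Fix $\epsilon\le1$, put $r=\|\hat\theta_0-\theta_0\|+d+\sqrt d$, and take $R\ge(r^2/2+1)/\epsilon$. By induction $\|\theta_n-\hat\theta_{n-1}\|\le r$, and every reading has error at most $\epsilon$. Hence for $n\ge d$,

$$\|\hat\theta_n-\theta_n\|\le d-1+\epsilon\sqrt d,\qquad \big(E\|\hat\theta_n-\theta_n\|^2\big)^{1/2}\le\sqrt{(d-1)/2}+\epsilon\sqrt d.$$

As $\epsilon\to0$, the mean-squared bound tends to $0.5$ for $d=2$ and to $49.5$ for $d=100$, the two dimensions simulated in [7].

*Many local minima.* Let $d=1$ and $g(x)=x^2+10(1-\cos2\pi x)$, unknown to the algorithm. Theorem 4.2 gives $L_*=0$. The global minimum is tracked asymptotically exactly, at any bounded speed and under any bounded noise satisfying (E).

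*Randomization is necessary.* Let $\phi$ be a smooth increasing diffeomorphism of $\mathbf R$ that equals the identity outside $[-2,2]$ and has $\phi(1)=0$. The functions $x^2/2$ and $\phi(x)^2/2$ have minima at $0$ and $1$, and their difference is bounded. For a deterministic algorithm, a fixed bounded noise sequence makes the observations in the two problems identical. Its error is therefore at least $1/2$ in one of them, even without drift.

## VI. CONCLUSION

For a translated smooth function of quadratic growth and unrestricted probes, the minimax value of $L_*$ is the same as for a known quadratic measured without noise. Three questions remain: the shortest transient that yields the exact constant, the exact value of $L_2$ under adversarial drift, and how much deformation can be tolerated.

## VII. APPENDIX

Every $g\in\mathcal G(\mu,M)$ satisfies $g(x)\le\frac M2\|x\|^2$. For any $a$, a minimizer $b$ of $g(x)-\langle a,x\rangle$ exists and satisfies

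$$\nabla g(b)=a,\qquad\|b\|\le2\|a\|/\mu. \tag{4}$$

By the Arzelà–Ascoli theorem, $\mathcal G(\mu,M)$ is compact under locally uniform convergence. We also use the discrete Taylor formula

$$\theta_n=P(n)+\sum_{n_0<s\le n}\binom{n-s+m-1}{m-1}D^m\theta_s,\qquad n>n_0-m, \tag{5}$$

where $P$ has degree less than $m$ and interpolates $\theta$ at $n_0-m+1,\dots,n_0$.

*Lemma 1 (rough tracking).* Fix $d,m,\mu,M,A,\sigma$ and an integer $s$, and assume (A)–(D). There is $\rho$, depending only on these numbers, with the following property. Suppose that $\|\theta_n\|\le r_0$ at the first $m$ instants of operation, and that a measurement is available at least once in any $s$ consecutive instants. Then a deterministic procedure computes $c_n$ from measurements made before time $n$ so that $\|c_n-\theta_n\|\le\rho$ after at most $N_0$ instants. The number $N_0$ depends only on $r_0$ and the fixed numbers. The shape may vary arbitrarily within $\mathcal G(\mu,M)$.

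*Proof.* Cut time into windows of length $mH$. Each window has nodes $n_0,\dots,n_{m-1}$ spaced by $H$, starting at its first instant. The Lagrange polynomials $\ell_i$ of the nodes satisfy
$$\sum_i|\ell_i|\le\Lambda,\qquad \sum_i|\ell_i'|\le\Lambda/H$$
on this window and the next, where $\Lambda\ge1$ depends only on $m$. Put $\gamma=1/(6\Lambda\sqrt\kappa)$, choose a $\gamma$-net $\xi_1,\dots,\xi_K$ of the unit ball, and take $H=\lceil\Lambda Ks/\gamma\rceil$. Below, $C$ and $C_0$ denote constants depending only on the fixed numbers.

Suppose we know a polynomial $P$ of degree less than $m$ and a number $r$ such that $q_n=\theta_n-P(n)$ satisfies $\|q_n\|\le r$ on the current window. By (5), on this window and the next,

$$\Big\|q_n-\sum_i\ell_i(n)q_{n_i}\Big\|\le C. \tag{6}$$

Consequently $\|q_n-q_{n_i}\|\le\gamma r+C$ for $n_i\le n<n_i+Ks$.

At the first $K$ available instants from $n_i$ on, measure at $P(n)+r\xi_k$, $k=1,\dots,K$. One of these points is within $2\gamma r+C$ of the current $\theta_n$. By the two quadratic bounds on $g$, the point with the smallest measured value is within $2\sqrt\kappa\gamma r+C$ of the current $\theta_n$. If $k(i)$ is its index, then
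$$\|r\xi_{k(i)}-q_{n_i}\|\le3\sqrt\kappa\gamma r+C.$$
By (6), the polynomial $P+r\sum_i\ell_i\xi_{k(i)}$ has error at most $r/2+C_0$ on the next window.

Start with $P=0$ and the bound $r$ supplied by (5), and output $c_n=P(n)$. The iteration $r\mapsto r/2+C_0$ tends to $2C_0$, so $\rho=2C_0+1$ works. □

*Lemma 2 (identification).* Let $g,\tilde g\in\mathcal G(\mu,M)$, and let $(J,V)$ and $(\tilde J,\tilde V)$ be bounded random vectors in $\mathbf R^d\times\mathbf R$. Suppose that, for every $x$, the variables $g(x-J)+V$ and $\tilde g(x-\tilde J)+\tilde V$ have the same law. Then $g=\tilde g$.

*Proof.* Replace $J$ by $J-EJ$ and $g$ by $g(\cdot-EJ)$, and do the same in the second model. It suffices to show that the shifted functions differ by a constant, because both original functions have the unique minimum point $0$ and minimum value $0$.

Now $|Eg(x-J)-g(x)|\le\frac M2E\|J\|^2$, and likewise for $\tilde g$. Equality of the first moments therefore shows that $g-\tilde g$ is bounded.

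*Step 1: an identity for all moments.* Define the entire functions
$$\Phi(\xi,t)=Ee^{tV-\xi\cdot J},\qquad\tilde\Phi(\xi,t)=Ee^{t\tilde V-\xi\cdot\tilde J}.$$
On a polydisc about the origin where $\tilde\Phi\ne0$, write
$$\Phi/\tilde\Phi=\sum_{k\ge0}Q_k(\xi)t^k.$$
Let $\Omega\subset\mathbf R^d$ be a ball about $0$ such that $(\mathrm i\omega,0)$ lies in this polydisc for $\omega\in\Omega$.

For $a\in\mathbf R^d$ use (4) to choose $b$ with $\nabla g(b)=a$. Put

$$h(z)=g(b+z)-g(b)-a\cdot z,\qquad\tilde h(z)=\tilde g(b+z)-g(b)-a\cdot z.$$

Then

$$|h(z)|+|\tilde h(z)|\le C(1+\|z\|^2),\quad\text{with }C\text{ independent of }a. \tag{7}$$

The hypothesis at $x=b+z$ says that $h(z-J)+(V-a\cdot J)$ and $\tilde h(z-\tilde J)+(\tilde V-a\cdot\tilde J)$ have the same law. Expand their moments by the binomial formula and apply the Fourier transform $\mathsf F$ in $z$, in the sense of tempered distributions. The resulting identities are the coefficients of the following identity of formal power series in $t$:

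$$\Phi(\mathrm i\omega+ta,t)\sum_s\frac{t^s}{s!}\mathsf F[h^s]=\tilde\Phi(\mathrm i\omega+ta,t)\sum_s\frac{t^s}{s!}\mathsf F[\tilde h^s].$$

On $\Omega$, the constant term of the series $\tilde\Phi(\mathrm i\omega+ta,t)$ does not vanish. The series is therefore invertible among formal series with coefficients in $C^\infty(\Omega)$. Dividing and comparing coefficients gives

$$\frac{\mathsf F[\tilde h^n]}{n!}=\sum_{k+l+s=n}\frac{(\partial_a^lQ_k)(\mathrm i\omega)}{l!}\,\frac{\mathsf F[h^s]}{s!}\quad\text{on }\Omega, \tag{8}$$

where $\partial_a=a\cdot\nabla$.

*Step 2: every $Q_k$ is constant.* Suppose not, and let $k_0$ be the least index of a non-constant $Q_k$. There are $l_0\ge1$ and a real unit vector $u$ with $\partial_u^{l_0}Q_{k_0}(0)\ne0$. In (8) take $n=k_0+l_0$ and $a=Ru$. Apply both sides to a fixed $\varphi\in C_c^\infty(\Omega)$ with $\varphi(0)=1$, and let $R\to\infty$.

The left side is the integral of $\tilde h^n$ against a fixed Schwartz function, so it is $O(1)$ by (7). For the same reason, the term $(k,l,s)$ on the right is $O(R^l)$. Terms with $k<k_0$ vanish unless $l=0$. Terms with $k\ge k_0$ have $l\le l_0$, with equality only for $(k_0,l_0,0)$. Since $\mathsf F[1]$ is $(2\pi)^d$ times the Dirac mass at $0$, we obtain

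$$O(1)=\frac{(2\pi)^d}{l_0!}\,\partial_u^{l_0}Q_{k_0}(0)\,R^{l_0}+O(R^{l_0-1}).$$

This is a contradiction.

*Step 3: deconvolution.* By Step 2,
$$\Phi(\xi,t)\tilde\Phi(0,t)=\tilde\Phi(\xi,t)\Phi(0,t)$$
near the origin, and hence everywhere. In particular $\Phi(\mathrm i\omega,-1)=c\,\tilde\Phi(\mathrm i\omega,-1)$ with $c>0$.

The hypothesis gives $Ee^{-g(x-J)-V}=Ee^{-\tilde g(x-\tilde J)-\tilde V}$. Both sides are integrable in $x$ by (A), so

$$\Phi(\mathrm i\omega,-1)\,\mathsf F[e^{-g}](\omega)=\tilde\Phi(\mathrm i\omega,-1)\,\mathsf F[e^{-\tilde g}](\omega).$$

The real-analytic function $\tilde\Phi(\mathrm i\omega,-1)$ is positive at $0$, and so is non-zero on a dense set. By continuity, $c\,\mathsf F[e^{-g}]=\mathsf F[e^{-\tilde g}]$. Thus $g-\tilde g$ is constant. □

*Lemma 3 (learning).* Fix $d,\mu,M,\sigma,\rho,B$ and $\eta>0$, and assume (A), (B), (D), (E). There are $N$, $\delta_0>0$ and a finite list of offsets, depending only on these numbers, with the following property. Suppose that at $N$ instants determined by $\Delta_0$ we have $\mathcal F_n$-measurable points $c_n$ with $\|c_n-\theta_n\|\le\rho$. Then measurements at random listed offsets from $c_n$ yield $\hat g\in\mathcal G(\mu,M)$ such that

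$$P\Big\{\sup_{\|x\|\le B}|\hat g(x)-g(x)|>1\Big\}\le\eta.$$

This remains true if each measurement is altered arbitrarily by at most $\delta_0$.

*Proof.* Let $X$ be the set of pairs $(g,\Pi)$, where $g\in\mathcal G(\mu,M)$ and $\Pi$ is a probability measure on $\{\|J\|\le\rho\}\times[-\sigma,\sigma]$. With the weak topology on measures, $X$ is compact. The functions

$$T_{a,k}(g,\Pi)=\int\big(g(a-J)+V\big)^k\,d\Pi$$

are continuous on $X$.

The pairs of points of $X$ whose shapes differ by at least $1$ somewhere on $\{\|x\|\le B\}$ form a compact set. Bounded laws are determined by their moments, so by Lemma 2 each such pair is separated by some $T_{a,k}$. A finite subcover gives $\gamma>0$ and a vector $T=(T_{a_i,k_i})_{i=1}^I$ such that

$$\|T(g,\Pi)-T(\tilde g,\tilde\Pi)\|_\infty\le3\gamma\quad\Longrightarrow\quad\sup_{\|x\|\le B}|g-\tilde g|<1. \tag{9}$$

Fix a finite set $X_0\subset X$ whose image is $\gamma$-dense in $T(X)$.

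At each of the $N$ instants, use $\Delta_n$ to draw $i_n$ uniformly from $\{1,\dots,I\}$, and measure at $c_n+a_{i_n}$. Put
$$\hat T_i=\frac IN\sum_n\mathbf 1\{i_n=i\}\,y_n^{k_i}.$$
Let $\Pi$ be the unobserved empirical measure of the pairs $(J_n,v_n)$, where $J_n=\theta_n-c_n$. By (E),

$$E\big[I\,\mathbf 1\{i_n=i\}\,y_n^{k_i}\mid\mathcal F_n\big]=\big(g(a_i-J_n)+v_n\big)^{k_i}.$$

Thus $\hat T-T(g,\Pi)$ is an average of $N$ uniformly bounded martingale differences. By Chebyshev's inequality, for large $N$ its maximum norm is at most $\gamma/2$ with probability at least $1-\eta$. For small $\delta_0$, altering the measurements changes $\hat T$ by at most $\gamma/2$.

Choose $(\hat g,\hat\Pi)\in X_0$ with image nearest to $\hat T$. On the event above, this image is within $2\gamma$ of $\hat T$ and within $3\gamma$ of $T(g,\Pi)$. Now apply (9). □

*Proof of Theorem 4.1.* Build tracker $j$ by Lemma 1 for the trial values

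$$\mu=1/j,\quad M=\sigma=m=j,\quad A=3^j,\quad s=9(j+1),\quad r_0=(t_j+j+1)^j.$$

Let $\rho_j$ and $N_0$ be the resulting constants. Put

$$R_j=j\big(j+1+j\rho_j^2/2\big),\qquad B_j=2jR_j+\rho_j,\qquad\eta_j=(2+2\rho_j)^{-j}.$$

Take $N$ from Lemma 3 for these values, and set $t_{j+1}=t_j+N_0+sN$.

Any $3(j+1)$ consecutive instants of stages $j$ and $j+1$ contain a service instant. Hence any $s$ consecutive instants contain one for each job, and the schedule is feasible. In stage $j$ we have $P\{n\in S\}\le1/j$, and the gaps of $S$ are at least $j$.

For the true parameters and $j\ge m$ we have $\|D^j\theta_n\|\le2^{j-m}A$. Also $\|\theta_n\|\le C(n+1)^m$ by (5). So the trial values are valid for all $j$ beyond a non-random threshold.

For such $j$, throughout stage $j+1$ the vector $J=\theta_n-c_n$ has norm at most $\rho_j$. Clipping then gives $\varepsilon_n\le2\rho_j$. With probability at least $1-\eta_j$, we also have $|\hat g_j-g|\le1$ on the ball of radius $B_j$, which contains $b-J$ by (4). On this event, since $\nabla\hat g_j(b)=R_ju_n$,

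$$\big|y_n-\hat g_j(b)+R_j\langle u_n,J\rangle\big|\le j+1+j\rho_j^2/2.$$

Therefore $\varepsilon_n\le1/j$ throughout stage $j+1$. Since $\sum\eta_j<\infty$, the Borel–Cantelli lemma gives almost sure convergence. Finally,
$$E\varepsilon_n^p\le j^{-p}+(2\rho_j)^p\eta_j\to0.\qquad\square$$

*Proof of Theorem 4.2.* (i) Let $\tau_i$ be the age of the last reading of coordinate $i$ at time $n$. Apart from reading errors,
$$\theta_n-\hat\theta_n=\sum_{l\ge0}\pi_lD\theta_{n-l},$$
where $\pi_l$ projects onto the coordinates with $\tau_i>l$. This sum has norm at most $A\max_i\tau_i$.

For large $n$, at most one of the last $2d$ instants is in $S$, so $\max_i\tau_i\le2d-1$. If none of the last $d$ instants is in $S$, then $\max_i\tau_i=d-1$. Hence

$$\|\hat\theta_n-\theta_n\|\le(d-1)A+dA\,\mathbf 1\{S\cap(n-d,n]\ne\emptyset\}+\sum_{n-2d<t\le n}\varepsilon_t. \tag{10}$$

The last two terms tend to zero in every $p$-th mean.

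(ii) By the same argument, the error differs by $o(1)$ in mean square from the error of exact cyclic readings with no omissions. In that scheme each $\tau_i$ is uniform on $\{0,\dots,d-1\}$ and independent of the drift. By orthogonality of the increments, its mean-squared error is

$$\sum_{l=0}^{d-2}\frac{d-1-l}{d}\,E\|D\theta_{n-l}\|^2\le\frac{(d-1)A_2}2.$$

(iii) For large $n$, the last $m$ readings of each coordinate lie in $W=(n-(m+1)d,n]$ and are at least $d$ apart. Each extrapolation weight is therefore at most $(m+1)^{m-1}$ in absolute value. Apply (5) with $n_0=n-(m+1)d$. The polynomial part is reproduced exactly, and the binomial coefficients are at most $((m+1)d)^{m-1}$. The error in coordinate $i$ is thus at most

$$C_m'd^{m-1}\sum_{s\in W}|D^m\theta_s^{(i)}|+C_m'\sum_{s\in W}\varepsilon_s.$$

By the triangle inequality in $\mathbf R^d$, the whole error is at most $C_md^mA+C_m'\sqrt d\sum_{s\in W}\varepsilon_s$. Polynomial drift is the case $A=0$. □

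*Proof of Theorem 4.3.* Take zero initial values and cut the subsequent time into blocks of length $d-1$. For a block that follows time $n_0$, condition on the drift up to $n_0$ and on all seeds.

(i) In each block let $D^m\theta_n=Aw$, where $w$ is uniform on the unit sphere and independent between blocks. By (5),
$$\theta_{n_0+k}=P_k+h_kw,\qquad h_k=A\binom{k+m-1}m,$$
with $P_k$ known. Since $\|w\|=1$, a measurement at $x$ reveals only $\langle x-P_k,w\rangle$.

After Gram–Schmidt orthogonalization, and by revealing more information if necessary, we may assume that the first $k$ measurements give $\langle u_1,w\rangle,\dots,\langle u_k,w\rangle$ for adaptively chosen orthonormal vectors. Rotational invariance and induction show that these values have the law of $(w^{(1)},\dots,w^{(k)})$. Given them, the component $w^\perp$ orthogonal to $u_1,\dots,u_k$ is uniform on a centered sphere in that orthogonal complement. Symmetry and convexity give

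$$E\|\hat\theta_{n_0+k}-\theta_{n_0+k}\|^p\ge h_k^p\,E\|w^\perp\|^p.$$

For $k=d-1$, the norm $\|w^\perp\|$ has the law of $|w^{(d)}|$, and $(E|w^{(d)}|^p)^{1/p}\to1$ as $p\to\infty$. This proves the first bound. For $k=\lceil2(d-1)/3\rceil\le2d/3$, we have $E\|w^\perp\|^2=(d-k)/d\ge1/3$ and $h_k\ge Ak^m/m!$. This proves the second.

(ii) Let $\zeta_n$ be independent $N(0,qI)$ vectors with $q=A_2/d$. Put
$$D\theta_n=\zeta_n\mathbf 1\{\|\zeta_n\|\le A\},\qquad v_n=-\tfrac12\|\theta_n-\theta_{n_0}\|^2.$$
The noise is bounded. Each measurement reveals only a linear functional of $\theta_n-\theta_{n_0}$.

First consider such linear measurements with untruncated increments. The conditional law after $k$ steps is Gaussian. Its covariance $\Sigma_k$ is obtained from $\Sigma_{k-1}+qI$ by subtracting a positive semidefinite matrix of rank at most one, and $\Sigma_0=0$. With eigenvalues in decreasing order, interlacing gives
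$$\lambda_i(\Sigma_k)\ge\lambda_{i+1}(\Sigma_{k-1})+q,\qquad i<d.$$
By induction $\lambda_i(\Sigma_k)\ge q\min(k,d-i)$. Every rule therefore has mean-squared error at least $q\,d(d-1)/2=(d-1)A_2/2$ at the end of the block.

In the truncated model, project the estimate onto the ball of radius $dA$ about $\theta_{n_0}$. This does not increase its error. Apply the same rule in the untruncated model. The two runs agree unless some $\|\zeta_n\|$ in the block exceeds $A$. That event contributes at most

$$E\Big[\Big(dA+\sum_n\|\zeta_n\|\Big)^2\,\mathbf 1\{\max_n\|\zeta_n\|>A\}\Big]$$

to the untruncated risk. This is less than $\epsilon$ for large $A$, uniformly over rules and blocks. □

*Proof of Theorem 4.4.* Fix $j\ge2d$. Let $S$ be a progression of step $j$ with a uniform random offset. Its instants alternate between learning and a single rough tracker with $s=2j$, which is never restarted. Let $\rho$ come from Lemma 1, and put
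$$R=j(\sigma+2+M\rho^2/2),\qquad B=2R/\mu+\rho,\qquad \eta=(2j\rho)^{-p}.$$
Take $N$, $\delta_0$ and the offsets $a_i$ from Lemma 3. After the tracker has settled, use stages of constant length $2jN$. Learn in every stage, and apply (2) and (3) with the model from the preceding stage.

Choose $\delta$ so that $4jN\delta\le\min(1,\delta_0)$ and $1/\delta\ge\max(B,\rho+\max_i\|a_i\|)$. Lemma 3 then applies with $g$ equal to the shape at the start of a stage. With probability at least $1-\eta$, the model is within $2$ of every shape in the next stage on the ball of radius $B$. As in the proof of Theorem 4.1, $(E\varepsilon_n^p)^{1/p}\le2/j$. By (10),

$$L_p\le(d-1)A+dA(d/j)^{1/p}+4d/j.$$

It remains to take $j$ large. □

*Proof of Theorem 4.5.* Rescale so that $A=M=1$. Put $U=2+d+\kappa+\sigma+r_0$ and $R=U^{C}$, with $C$ a sufficiently large absolute constant. We write $\tilde O(a)$ for a known bound of the form $a(U\log R)^c$, where $c$ is absolute and independent of $C$.

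*Step 1: find steep points.* For each $i$, start at $0$ and make $k=\lceil\kappa\log R\rceil$ gradient steps with step size $1$ for $g(x)-Rx^{(i)}$. Estimate $\nabla g$ by forward differences of the observations with increment $\sqrt R$. Call the result $b_i$, and measure once at $b_i$ to obtain $Y_i$.

This takes $n_1=d((d+1)k+1)$ instants, during which $\|\theta_n\|\le r:=r_0+n_1=\tilde O(1)$. For $\|x_n\|\le4\kappa R$ we have $|y_n-g(x_n)|\le\tilde O(R)$. So on the ball of radius $3\kappa R$ the gradient error is at most $\chi=\tilde O(\sqrt R)\le R$.

The minimizer of $g(x)-Rx^{(i)}$ has norm at most $\kappa R$. After $t$ steps the distance to it is at most $(1-1/\kappa)^t\kappa R+\kappa\chi$. The iterates therefore stay in the ball of radius $3\kappa R$, and

$$\|\nabla g(b_i)-Re_i\|\le\kappa(1+\chi)=\tilde O(\sqrt R).$$

Define the unknown vector $h$ by $h^{(i)}=(g(b_i)-Y_i)/R$. Then $\|h\|\le H=\tilde O(1)$.

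*Step 2: track up to the offset $h$.* Start with $c=0$. At instants $n_1+1,n_1+3,\dots$, take the coordinates $i$ in cyclic order, measure at $c+b_i$, and add $(Y_i-y_n)/R$ to $c^{(i)}$. Let $J=\theta_n-c$ before the update. The new $c^{(i)}$ differs from $\theta_n^{(i)}-h^{(i)}$ by at most

$$\frac{\tilde O(\sqrt R)\|J\|+\|J\|^2/2+\sigma}{R}.$$

This is at most $1/\sqrt d$ whenever $\|J\|\le r+H+2d+1$. Each coordinate is renewed every $2d$ instants, so the decomposition used for (10) shows by induction that this bound on $J$ always holds. For $n\ge n_1+2d$ it also gives
$$\|\theta_n-h-c\|\le2d+1\le3d.$$

*Step 3: learn the offset.* Start with $\hat h=0$. At the remaining instants $n\ge n_1+2d$, use $\Delta_n$ to draw a uniform unit vector $w$. Measure at $c+\hat h+w$, and replace $\hat h$ by the projection of $\hat h-\alpha d\,y_nw$ onto the ball of radius $H$. Here $|d\,y_n|\le G=\tilde O(1)$ with $G\ge1$, and we take $\alpha=G^{-2}$.

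Let $\psi(x)$ be the average of $g(c+x+\cdot-\theta_n)$ over the unit ball. Condition (E) and the divergence theorem give $E[d\,y_nw\mid\mathcal F_n]=\nabla\psi(\hat h)$, which is the one-point identity of [20]. The function $\psi$ is non-negative and $1/\kappa$-strongly convex, and $\psi(h)\le(4d)^2/2$. Hence
$$\langle\nabla\psi(\hat h),\hat h-h\rangle\ge\frac{\|\hat h-h\|^2}{2\kappa}-8d^2.$$
Each update therefore satisfies

$$E\|\hat h_{\rm new}-h\|^2\le(1-\alpha/\kappa)\,E\|\hat h-h\|^2+\alpha(16d^2+1).$$

After $\lceil\kappa G^2\log(1+H^2)\rceil$ updates, and from then on, $E\|\hat h-h\|^2\le18\kappa d^2$. The estimate $\hat\theta_n=c+\hat h$ has root-mean-square error at most $3d+\sqrt{18\kappa}\,d\le8\sqrt\kappa\,d$. The elapsed time is polynomial in $U$. □

## References

[1] Robbins H., Monro S., A stochastic approximation method, *Ann. Math. Statist.*, vol. 22, 1951, pp. 400–407.

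[2] Kiefer J., Wolfowitz J., Stochastic estimation of the maximum of a regression function, *Ann. Math. Statist.*, vol. 23, 1952, pp. 462–466.

[3] Dupač V., A dynamic stochastic approximation method, *Ann. Math. Statist.*, vol. 36, 1965, pp. 1695–1702.

[4] Granichin O. N., Procedure of stochastic approximation with disturbances at the input, *Automat. Remote Control*, vol. 53, 1992, pp. 232–237.

[5] Polyak B. T., Tsybakov A. B., Optimal order of accuracy for search algorithms in stochastic optimization, *Problems Inform. Transmission*, vol. 26, 1990, pp. 126–133.

[6] Spall J. C., Multivariate stochastic approximation using a simultaneous perturbation gradient approximation, *IEEE Trans. Automat. Contr.*, vol. 37, 1992, pp. 332–341.

[7] Granichin O., Gurevich L., Vakhitov A., Discrete-time minimum tracking based on stochastic approximation algorithm with randomized differences, *Proc. IEEE Conf. on Decision and Control*, 2009.

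[8] Katkovnik V. Ya., Khejsin V. E., Dynamic stochastic approximation of polynomial drifts, *Automat. Remote Control*, vol. 40, 1979, pp. 700–708.

[9] Granichin O., Amelina N., Simultaneous perturbation stochastic approximation for tracking under unknown but bounded disturbances, *IEEE Trans. Automat. Contr.*, vol. 60, 2015, pp. 1653–1658.

[10] Cutler J., Drusvyatskiy D., Harchaoui Z., Stochastic optimization under distributional drift, arXiv:2108.07356.

[11] Besbes O., Gur Y., Zeevi A., Non-stationary stochastic optimization, arXiv:1307.5449.

[12] Liu X., Baudry D., Zimmert J., Rebeschini P., Akhavan A., Non-stationary bandit convex optimization: a comprehensive study, arXiv:2506.02980.

[13] Khodadadian S., Stochastic tracking of drifting affine fixed points, arXiv:2610.25699.

[14] Madden L., Becker S., Dall'Anese E., Bounds for the tracking error of first-order online optimization methods, arXiv:2003.02400.

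[15] Robert G., Bianchin G., Direct search methods for online nonconvex optimization under inexact bandit feedback, arXiv:2608.08979.

[16] Shamir O., On the complexity of bandit and derivative-free stochastic convex optimization, *Proc. Conf. on Learning Theory*, 2013.

[17] Wang L., Estimation of nonlinear models with Berkson measurement errors, *Ann. Statist.*, vol. 32, 2004, pp. 2559–2579.

[18] Schennach S. M., Regressions with Berkson errors in covariates: a nonparametric approach, *Ann. Statist.*, vol. 41, 2013, pp. 1642–1668.

[19] Gassiat É., Le Corff S., Lehéricy L., Deconvolution with unknown noise distribution is possible for multivariate signals, arXiv:2006.14226.

[20] Flaxman A. D., Kalai A. T., McMahan H. B., Online convex optimization in the bandit setting: gradient descent without a gradient, *Proc. ACM–SIAM Symp. on Discrete Algorithms*, 2005.
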